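\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{The Price of Opportunistic Checkpointing in\\ Online Job Scheduling with Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
When machine speeds fluctuate, a job can be accelerated by running several copies and repeatedly restarting all of them from the most advanced one. Xu, de Veciana, Lau and Zhou proposed a model of this practice in which independent machines have mean rate $1$ and peak rate $\Delta$, a job advances by the expected progress of its best copy, and checkpoints occur only at job arrivals and departures. Their competitive ratios for total flowtime are all linear in $\Delta$. We show that this factor cannot be removed. For every ergodic service process and every fixed speed $s\ge1$, every online algorithm has competitive ratio at least $\Delta/s-o(1)$ as the cluster grows, even if it is randomized, knows job sizes and multitasks. Conversely, for $s>1$ we prove that their SRPT+R algorithm and plain SRPT are both $\max\{\Delta/(s-\frac12),\,3/(s-1),\,1\}$-competitive. If the rate is stationary and ergodic and has a nonincreasing density apart from an atom at zero, and if $\Delta\ge6$ and $2\le s\le\Delta$, then the optimal ratio over all cluster sizes is exactly $\Delta/s$. It is attained without any redundancy. Finally, for every ergodic process and $0<\epsilon\le1$, the ratio of SRPT+R at speed $1+\epsilon$ over all cluster sizes is $\Theta(\Delta+1/\epsilon)$, where the previous bound was $O(\Delta/\epsilon)$.
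\end{abstract}
\begin{IEEEkeywords}
Online Scheduling, Redundancy, Checkpointing, Lower Bounds, Resource Augmentation, Potential Function
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{T}{he} machines of a shared cluster do not run at a steady speed, and a standard defense is to run a job on several of them at once. On a long job this alone achieves little, since every copy ends up close to the average speed. The gain comes from checkpointing, which moves all copies to the state of the leader and so lets the job collect one lucky burst after another. Checkpoints are costly, and a practical scheduler must ration them.

Xu, de Veciana, Lau and Zhou \cite{xu} ration them with a simple rule: a job may be checkpointed only when some job arrives or departs. Under this rule they give three online algorithms for total flowtime. SRPT+R is $O(1/\epsilon)$-competitive at speed $1+\epsilon$, Fair+R is $O(1/\epsilon)$-competitive at speed $4+\epsilon$, and LAPS+R($\beta$) is $O(1/(\beta\epsilon))$-competitive at speed $2+2\beta+2\epsilon$.

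These statements treat $\Delta$, the ratio of a machine's peak rate to its mean rate, as a constant. Each of the three proofs loses a factor linear in $\Delta$. For SRPT+R, the bound obtained is $(1+1/\epsilon)(1+2\Delta)$. But $\Delta$ is also the largest factor by which redundancy can accelerate a job. The known guarantees therefore leave open whether an online scheduler can secure any of the benefit of redundancy in the worst case. There is reason to hope that it can: in the closely related model of speedup curves, speed $1+\epsilon$ gives a ratio that is independent of the maximum speedup \cite{ep}.

We show that the checkpointing rule defeats this hope. Under the rule, an unfinished short job is a resource, since its departure can trigger a checkpoint later. An offline scheduler knows when to save short jobs for this purpose. An online scheduler cannot afford to save them, and it cannot produce replacements quickly when they are needed.

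\subsection*{Our Results}
We work in the model of \cite{xu}, with independent machines and mean-value service. Fix a service process, and let $\rho(s)$ be the best competitive ratio that online algorithms of speed $s$ can guarantee on clusters of every size.
\begin{itemize}
\item \textit{A Universal Lower Bound.} For every ergodic process and every $s\ge1$, we have $\rho(s)\ge\Delta/s$ (Theorem~\ref{thm:lower}). Randomization, clairvoyance and multitasking are all allowed. Thus the linear dependence on $\Delta$ is necessary in all three results of \cite{xu}.

\item \textit{Matching Upper Bounds.} For every $s=1+\epsilon>1$, both SRPT+R and SRPT have ratio at most $\max\{\Delta/(s-\frac12),3/\epsilon,1\}$ (Theorem~\ref{thm:upper}). Hence every ergodic process with $\Delta\ge\max\{s,\,3+\frac{3}{2\epsilon}\}$ satisfies
\[
\frac{\Delta}{s}\le\rho(s)\le\frac{\Delta}{s-1/2}.
\]

\item \textit{An Exact Ratio.} Let the rate be stationary and ergodic, with a nonincreasing density on $(0,\Delta]$ and possibly an atom at $0$. If $\Delta\ge6$ and $2\le s\le\Delta$, then $\rho(s)=\Delta/s$ (Theorem~\ref{thm:exact}). Plain SRPT, which never makes a second copy, attains this value.

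\item \textit{A Tight Analysis of SRPT+R.} For every ergodic process and $0<\epsilon\le1$, the ratio of SRPT+R at speed $1+\epsilon$, over all cluster sizes, is $\Theta(\Delta+1/\epsilon)$ with absolute constants (Theorem~\ref{thm:eps}). We prove the $1/\epsilon$ term necessary only for this algorithm.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:eps} treats small $\epsilon$. Section~\ref{sec:concl} lists what remains open.

\section{Related Work}
\label{sec:related}

Without variability, the problem is preemptive scheduling on $M$ identical machines. SRPT is optimal for $M=1$ \cite{schrage}, while for $M\ge2$ no online algorithm has a constant ratio \cite{lr}. This motivates speed augmentation \cite{kp}. At speed $s\ge2-1/M$, SRPT is $1$-competitive \cite{pstw} and in fact $1/s$-competitive \cite{tm}. Our exact value $\Delta/s$ is a counterpart of the latter result for fluctuating machines. At speed $1+\epsilon$, Fox and Moseley \cite{fm} proved the ratio $4/\epsilon$, and \cite{xu} gives $3+3/\epsilon$. The case $\Delta=1$ of Theorem~\ref{thm:upper} gives $1+1/\epsilon$.

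For jobs with nondecreasing sublinear speedup curves, Edmonds and Pruhs \cite{ep} showed that LAPS, suitably tuned, is $(1+\epsilon)$-speed $O(1/\epsilon^2)$-competitive for $0<\epsilon\le1$. In their model the rate of a job depends on its allocation and not on the departure times of other jobs. Chan, Edmonds and Pruhs \cite{cep} showed that the ability to checkpoint copies changes the achievable ratio in nonclairvoyant speed scaling. Kuszmaul and Westover \cite{kw} proved lower bounds for jobs with wasteful parallel implementations, against schedulers that ignore the parallel work or keep allocations fixed. In our lower bound the scheduler knows everything except future arrivals.

Redundancy under random slowdowns has also been studied with stochastic arrivals, for example in \cite{gardner,zubeldia}. For adversarial arrivals and opportunistic checkpoints, the closest work is \cite{xu}. We know of no earlier lower bound in terms of $\Delta$ for that model, and of no improvement to its upper bounds.

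Our upper bound uses the form of potential function introduced by Bansal, Chan and Pruhs \cite{bcp} for speed scaling and extended to several servers by Vaze and Nair \cite{vn}. Comparing multiserver SRPT with a single fast server is also an established idea; see \cite{gsh}. We let that server follow the instantaneous throughput of the offline schedule, and we choose the potential so that its error term is paid for by the work that independent copies necessarily waste. The instance of Section~\ref{sec:eps} accumulates unfinished jobs at many scales, an idea due to Leonardi and Raz \cite{lr}.

\section{System Model}
\label{sec:model}

We recall the model of \cite{xu}. There are $M$ machines and finitely many jobs. Job $j$ has arrival time $a_j$ and size $p_j>0$. If it departs at time $c_j$, its flowtime is $c_j-a_j$. The cost of a schedule is the sum of the flowtimes, which equals the time integral of the number of active jobs. We write $z^+=\max\{z,0\}$.

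Machine $i$ offers service $S_i(t,t']$ during $(t,t']$. The processes $S_1,S_2,\dots$ are independent copies of a nondecreasing process $S$ with stationary increments and $\E S(0,t]=t$. (Independence is also used in \cite[Lemma~1]{xu}.) The \emph{peak rate} $\Delta<\infty$ is the smallest constant such that $S(0,t]\le\Delta t$ almost surely for every $t>0$. Put $g(0,t)=0$ and, for $r\ge1$,
\[
g(r,t)=\E\Big[\max_{1\le i\le r}S_i(0,t]\Big].
\]

We call $S$ \emph{ergodic} if $S(0,t]/t\to1$ in probability as $t\to\infty$. Examples are stationary rates driven by an irreducible finite Markov chain, or by alternating up and down periods of finite mean.

\subsection{Job processing}
An \emph{event} of a schedule is an arrival or a departure in that schedule.

\begin{assumption}
\label{as:event}
A job is checkpointed, and its allocation is changed, only at events.
\end{assumption}

\begin{assumption}
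\label{as:mean}
Between consecutive checkpoints, a job holds a share $x\in(0,1]$ of each of $r\in\{0,\dots,M\}$ machines. At speed $s$, it receives service $s\,x\,g(r,t)$ in the first $t$ time units of such an interval. It departs when its total service reaches its size.
\end{assumption}

At all times the products $xr$ of the active jobs sum to at most $M$. Machines may be left idle. In a \emph{non-multitasking} cluster $x$ is always $1$, and in a \emph{multitasking} cluster it is free.

\begin{lemma}
\label{lem:g}
For $r\ge1$ and $0\le t\le t'$, we have $t\le g(r,t)\le\min\{r,\Delta\}t$ and $0\le g(r,t')-g(r,t)\le\Delta(t'-t)$. Moreover, $\sup_{r,t}g(r,t)/t=\Delta$.
\end{lemma}
\begin{proof}
A maximum of nonnegative terms lies between its first term and their sum. Each term starts at $0$ and grows at a rate between $0$ and $\Delta$, and hence so does the maximum. If $\Delta'<\Delta$, then $\Pr(S(0,t]>\Delta't)>0$ for some $t$. For this $t$, independence gives $\lim_{r\to\infty}g(r,t)\ge\Delta't$.
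\end{proof}

\begin{lemma}
\label{lem:erg}
If $S$ is ergodic, then for every $\eta>0$ there is a constant $C_\eta$ such that, for all $r\ge0$ and $t\ge0$,
\[
g(r,t)\le t+\eta rt+C_\eta .
\]
\end{lemma}
\begin{proof}
We have $g(r,t)\le t+r\,\E(S(0,t]-t)^+$. By bounded convergence, the expectation is at most $\eta t$ for all $t$ beyond some $t_0$. For $t\le t_0$ we have $g(r,t)\le\Delta t_0$, so $C_\eta=\Delta t_0$ suffices.
\end{proof}

Thus a job can get far ahead of unit rate only by consuming a great deal of machine time or by being checkpointed many times.

\subsection{Competitive Performance Metrics}
Let $\OPT$ be the optimal offline cost at speed $1$ under Assumptions~\ref{as:event} and~\ref{as:mean}. An online algorithm knows $M$ and $g$, learns $p_j$ at time $a_j$, and may be randomized.

\begin{definition}
An online algorithm is $s$-speed $c$-competitive if, at speed $s$, its expected cost is at most $c\cdot\OPT$ on every fixed instance. For a given process $S$, let $\rho_M(s)$ be the infimum of the achievable values of $c$ on $M$ machines, and let $\rho(s)=\sup_M\rho_M(s)$.
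\end{definition}

Our theorems hold in both cluster modes. In the lower bounds the offline schedule never multitasks, although the online algorithm may. In the upper bounds it is the other way around.

\section{Lower Bounds for Online Algorithms}
\label{sec:lower}

\subsection{The hard instances and the performance limit}
The construction has integer parameters $k,N,r$ with $Nr+1\le M$ and $k\le N$, and real parameters $\tau,a>0$. It consists of two instances.
\begin{itemize}
\item In $I_0$, there are $k$ jobs of size $\tau$, all arriving at time $0$. We call them \emph{timers}.
\item In $I_1$, the same timers arrive. In addition, $N$ \emph{long jobs} of size $p=k\,g(r,\tau)$ arrive at time $a$.
\end{itemize}
On $I_0$ the timers should be finished at once. On $I_1$ they should be saved, so that their departures can checkpoint the long jobs.

\begin{theorem}
\label{thm:lower}
Let $S$ be ergodic with peak rate $\Delta$, and let $s\ge1$. Then
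\[
\liminf_{M\to\infty}\rho_M(s)\ge\frac{\Delta}{s}.
\]
The bound persists if the online algorithm may also take checkpoints outside events, provided that no job undergoes more than $B(M)=o(M)$ of them.
\end{theorem}

\begin{remark}
Ergodicity cannot simply be dropped. Suppose that each machine has a random speed that never changes, so that $g(r,t)=t\,g(r,1)$. In a multitasking cluster, the best rate obtainable from $z$ units of capacity is then $\max\{x\,g(r,1):xr\le z\}$. This is a nondecreasing sublinear speedup curve. Since LAPS reallocates only at events, \cite{ep} gives $\rho(1+\epsilon)=O(1/\epsilon^2)$ for $0<\epsilon\le1$, whatever $\Delta$ is.
\end{remark}

Theorem~\ref{thm:lower} does not say how large $M$ must be. The next statement shows that, at any fixed speed, $O(\Delta)$ machines and a constant number of jobs can already force a ratio of $\Omega(\Delta)$. It is proved in Appendix~\ref{app:small}.

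\begin{proposition}
\label{prop:small}
Let each machine run at rate $\Delta$ for one time unit in every period of length $\Delta$ and at rate $0$ otherwise, with a uniformly random phase. Let $s\ge1$, and let $r$ be an integer with $1\le r\le\Delta/4$ and $\lceil16s\rceil r+1\le M$. Then $\rho_M(s)\ge r/(48s)$, even on instances with at most $2\lceil16s\rceil$ jobs.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:lower}}
Suppose that, for a fixed $c$, there are $s$-speed $c$-competitive algorithms for infinitely many $M$. All limits below are taken along these $M$. Fix $\delta\in(0,1)$. By Lemma~\ref{lem:g} we can choose $r$ and $\tau$, independently of $M$, such that $g(r,\tau)\ge(1-\delta)\Delta\tau$. Set
\[
N=\Big\lfloor\frac{M-1}{r}\Big\rfloor,\quad k=\lfloor\delta N\rfloor,\quad a=\sqrt M,\quad T=\frac ps .
\]
Each of $N$, $k$ and $T$ is $\Theta(M)$.

\subsubsection{Cost of the offline schedule}
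\begin{lemma}
\label{lem:off}
For any admissible parameters, $\OPT(I_0)\le k\tau$ and $\OPT(I_1)\le ka+(N+k)k\tau$.
\end{lemma}
\begin{proof}
On $I_0$, give each timer its own machine. On $I_1$, do nothing before time $a$. Then give $r$ machines to each long job, and run the timers one after another on one further machine. The timers depart at the times $a+i\tau$, $1\le i\le k$. Checkpoint every long job at each of these events. By time $a+k\tau$ each long job has received $k\,g(r,\tau)=p$, so all jobs have departed.
\end{proof}

With our parameters, this gives
\begin{equation}
\label{eq:opt1}
\OPT(I_1)\le(1+\delta+o(1))\,Nk\tau .
\end{equation}

\subsubsection{Departures under the online schedule}
Let $\ell$ be the number of timers that have not departed by time $a$. An algorithm with few timers left can try to create its own checkpoints. It can devote many machines to a few long jobs, use their departures to accelerate a larger group, and repeat. The next lemma shows that such a cascade starts too slowly.

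\begin{lemma}
\label{lem:cascade}
Uniformly over all speed-$s$ schedules of $I_1$ with $\ell\le M^{3/4}$ and at most $B(M)$ extra checkpoints on each job, only $o(M)$ long jobs depart by time $a+(1-\delta)T$.
\end{lemma}
\begin{proof}
It suffices to treat an arbitrary sequence of such schedules, one for each $M$. Let $D(t)$ be the number of long jobs that have departed by time $a+t$. Let $w_j(t)$ be the service received by long job $j$ by that time, including its current checkpoint interval.

The checkpoints of $j$ cut its lifetime within $(a,a+t]$ into at most
\[
Q(t)=1+\ell+B(M)+D(t)
\]
pieces. Consider a piece of length $\theta$ on which $j$ holds a share $x\le1$ of $r'$ machines. By Lemma~\ref{lem:erg}, the job receives at most $s(\theta+\eta xr'\theta+C_\eta)$ there. The lengths $\theta$ for one job sum to at most $t$. The products $xr'\theta$ for all jobs together sum to at most $Mt$. Hence, for every $\eta>0$,
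\begin{equation}
\label{eq:lead}
\sum_{j}\Big(\frac{w_j(t)}{s}-t\Big)^+\le\eta Mt+C_\eta N\,Q(t).
\end{equation}

Now let $0\le t\le t'\le(1-\delta)T$ with $t'-t\le\delta T/(2\Delta)$. By Lemma~\ref{lem:g}, $w_j$ grows at rate at most $s\Delta$. So every long job that departs by time $a+t'$ satisfies
\[
\frac{w_j(t)}{s}-t\ \ge\ T-\Delta(t'-t)-t\ \ge\ \frac{\delta T}{2}.
\]
Comparing with \eqref{eq:lead}, and using $t\le T$, we obtain
\begin{equation}
\label{eq:step}
\frac{D(t')}{M}\le\frac{2\eta}{\delta}+\frac{2C_\eta N}{\delta T}\cdot\frac{Q(t)}{M}.
\end{equation}

Put $L=\lceil2\Delta/\delta\rceil$ and $t_i=i(1-\delta)T/L$ for $0\le i\le L$. We show by induction on $i$ that $D(t_i)=o(M)$. Clearly $D(t_0)=0$. If $D(t_i)=o(M)$, then $Q(t_i)=o(M)$. Since $N/T$ is bounded, \eqref{eq:step} gives $\limsup D(t_{i+1})/M\le2\eta/\delta$. This holds for every $\eta>0$, so $D(t_{i+1})=o(M)$. The number $L$ of steps does not depend on $M$, and the case $i=L$ is the lemma.
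\end{proof}

\subsubsection{Performance bound}
The two instances agree before time $a$, so $\ell$ has the same distribution on both. On $I_0$ the algorithm pays at least $a\ell$. Lemma~\ref{lem:off} therefore gives
\[
\E\,\ell\le ck\tau/a=O(\sqrt M).
\]
By Markov's inequality, $\ell\le M^{3/4}$ with probability $1-o(1)$. In that case Lemma~\ref{lem:cascade} shows that $N-o(M)$ long jobs have flowtime at least $(1-\delta)T$. The expected cost on $I_1$ is thus at least
\[
(1-o(1))(1-\delta)NT\ \ge\ (1-o(1))(1-\delta)^2\frac{\Delta}{s}Nk\tau .
\]
Together with \eqref{eq:opt1}, this yields $c\ge\frac{(1-\delta)^2}{1+\delta}\cdot\frac{\Delta}{s}$. Since $\delta$ was arbitrary, $c\ge\Delta/s$. \qed

\section{Matching Upper Bounds}
\label{sec:upper}

\subsection{SRPT+R and its improved performance guarantee}
At every event, SRPT+R \cite{xu} checkpoints all active jobs. If there are at least $M$ of them, the $M$ jobs with the least remaining work get one machine each. Otherwise the $M$ machines are divided among the active jobs, each job getting at least one. SRPT differs only in giving each job exactly one machine in the second case. Our proofs do not depend on how the spare machines are divided.

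Let $s=1+\epsilon>1$, and write $h(r,t)=g(r,t)/t$. The service process enters our bound through the single number
\begin{equation}
\label{eq:K}
K=\sup_{1\le r\le M,\ t>0}\Big(\frac{s}{h(r,t)}-\frac1r\Big)^{-1}.
\end{equation}
Since $1\le h\le\min\{r,\Delta\}$, the quantity in parentheses is at least $\epsilon/h$. Hence $0<K\le\min\{M,\Delta\}/\epsilon$.

\begin{theorem}
\label{thm:upper}
For every service process, every $M$ and every $s=1+\epsilon>1$, both SRPT+R and SRPT are $s$-speed $c$-competitive with
\[
c=\min\big\{K+1,\ \max\{K,\,3/\epsilon,\,1\}\big\}.
\]
In particular,
\[
c\le\max\Big\{\frac{\Delta}{s-1/2},\ \frac3\epsilon,\ 1\Big\}.
\]
This holds even against offline schedules that take any finite number of checkpoints at arbitrary times.
\end{theorem}

\begin{remark}
For $\Delta=1$ we have $K=1/\epsilon$, so SRPT on identical machines is $(1+\epsilon)$-speed $(1+1/\epsilon)$-competitive. For fixed $s>1$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:small} show that the worst value of $\rho_M(s)$ over processes of peak rate $\Delta$ grows as $\Theta(\min\{M,\Delta\})$.
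\end{remark}

When the rate does not concentrate near its peak, the upper and lower bounds coincide.

\begin{theorem}
\label{thm:exact}
Let $S(0,t]=\int_0^tX(v)\,dv$ be ergodic with peak rate $\Delta\ge6$, where $X$ is stationary with values in $[0,\Delta]$. Let $2\le s\le\Delta$, and suppose that
\begin{equation}
\label{eq:tail}
\E\,(X(0)-z)^+\le\frac s2\Big(1-\frac z\Delta\Big)^2\quad\text{for }0\le z\le\Delta.
\end{equation}
Then $\rho(s)=\lim_{M\to\infty}\rho_M(s)=\Delta/s$, and both SRPT and SRPT+R attain this ratio. Condition \eqref{eq:tail} holds whenever the law of $X(0)$ consists of a nonincreasing density on $(0,\Delta]$ and possibly an atom at $0$.
\end{theorem}

For example, Theorem~\ref{thm:exact} covers a rate that is redrawn at the points of a Poisson process, being uniform on $[0,\Delta]$ with probability $2/\Delta$ and zero otherwise.

\subsection{Proof of Theorem \ref{thm:upper}}
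Fix an offline schedule of speed $1$. As in \cite{xu}, we spread the service of each checkpoint interval evenly over that interval. We do this for both the online and the offline schedule. It changes neither the departure times nor the remaining work at checkpoints, and it makes all processing rates piecewise constant.

Let $n(t)$ and $n^*(t)$ be the numbers of active jobs in the online and offline schedules. Let $H(t)$ be the total processing rate of the offline schedule. By Lemma~\ref{lem:g}, $H(t)\le M$. We use only one property of the online algorithm: it serves its $\min\{n(t),M\}$ smallest jobs, each at rate at least $s$, while the others wait.

We first bound the online cost in terms of $H$ and $n^*$. We then show that $H$ can be large only if $n^*$ is large.

\subsubsection{Defining the potential function}
Give the same jobs to an auxiliary single server that has speed $H(t)$ and runs SRPT. Let $n^\circ(t)$ be its number of active jobs. On a single server, SRPT minimizes the number of active jobs at every instant \cite{schrage}. This extends to a varying speed by the change of time $t\mapsto\int_0^tH$. The offline processing rates form a feasible schedule for this server, so
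\begin{equation}
\label{eq:aux}
n^\circ(t)\le n^*(t).
\end{equation}
That feasible schedule uses the full speed $H(t)$ at all times. Since SRPT is work-conserving, it does so too.

Let $n(t,z)$ and $n^\circ(t,z)$ count the jobs with remaining work greater than $z$ in the online schedule and on the auxiliary server. For integers $i$, put
\[
\varphi(i)=\Big(1+\frac{i^+}{M}\Big)^2 .
\]
Define $f:\mathbb Z\to\mathbb R$ by $f(0)=0$ and $f(i)-f(i-1)=\varphi(i)$. The potential is
\[
\Lambda(t)=\frac1s\int_0^\infty f\big(n(t,z)-n^\circ(t,z)\big)\,dz .
\]
It vanishes before the first arrival and after both systems have emptied. An arrival raises both counts equally, and a departing job has no remaining work. Hence $\Lambda$ is continuous.

\subsubsection{Changes caused by job processing}
We now drop the argument $t$, and put $m=\min\{n,M\}$.

\begin{lemma}
\label{lem:drift}
At all but finitely many times, there is an integer $d$ with $n-n^\circ\le d\le n$ such that
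\[
\frac{d\Lambda}{dt}\le\frac Hs\,\varphi(d)-\sum_{i=0}^{m-1}\varphi(d-i).
\]
\end{lemma}
\begin{proof}
If both systems are empty, take $d=0$. Otherwise list the $n+n^\circ$ active jobs of the two systems together, in order of remaining work $z_1\ge z_2\ge\cdots$. Remaining work is piecewise linear with finitely many pieces. So, outside finitely many times, the rates are constant and one such list is valid on a neighborhood of $t$. Within each system, the jobs being served come last.

Let $b_l$ be the number of online jobs minus the number of auxiliary jobs among the first $l$ entries, with $b_0=0$. Summation by parts gives
\[
s\Lambda=\sum_l z_l\big(f(b_l)-f(b_{l-1})\big).
\]
An online job in position $l$ served at rate $v$ therefore contributes $-v\varphi(b_l)$ to the derivative of $s\Lambda$. The last auxiliary job, if it is in position $l$, contributes $H\varphi(b_{l-1})$. If there is no auxiliary job, then $H=0$.

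\textbf{Case I:} The list ends with an auxiliary job. Put $d=n-n^\circ+1$, so that $d\le n$. For that job, $b_{l-1}=d$. For $0\le i<m$, consider the online job that is followed by exactly $i$ online jobs. At most $n^\circ-1$ auxiliary jobs precede it, so its position $l$ satisfies $b_l\ge(n-i)-(n^\circ-1)=d-i$.

\textbf{Case II:} The list ends with an online job. Put $d=n-n^\circ$. At most $n-1$ online jobs precede the last auxiliary job, so for that job $b_{l-1}\le(n-1)-(n^\circ-1)=d$. The online job followed by exactly $i$ online jobs has $b_l\ge(n-i)-n^\circ=d-i$.

In both cases the lemma follows, since $\varphi$ is positive and nondecreasing and each of the $m$ online rates is at least $s$.
\end{proof}

\begin{lemma}
\label{lem:master}
The online cost satisfies
\[
\int_0^\infty n\,dt\le\int_0^\infty\Big[\frac{MH}{sM-H}+\Big(n^*-\frac M3\Big)^+\Big]dt .
\]
\end{lemma}
\begin{proof}
Take $d$ from Lemma~\ref{lem:drift}, and put $y=d^+/M$ and $u=H/(sM)<1$. The identity
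\[
\frac{u}{1-u}+y^2-u(1+y)^2=(1-u)\Big(y-\frac u{1-u}\Big)^2
\]
shows that
\begin{equation}
\label{eq:gain}
\frac Hs\varphi(d)=Mu(1+y)^2\le\frac{MH}{sM-H}+My^2 .
\end{equation}

Next, write $\varphi(i)=1+\chi(i/M)$ with $\chi(z)=2z^++(z^+)^2$. Since $d\le n$, we have $(d-m)^+=(d-M)^+$. The function $\chi$ is nondecreasing and vanishes on negative arguments, so
\[
\sum_{i=0}^{m-1}\varphi(d-i)\ge m+M\int_{(y-1)^+}^{y}\chi(z)\,dz .
\]
The integral equals $y^2+y^3/3$ for $y\le1$, and $y^2+y-2/3$ for $y\ge1$. As $y^3-3y+2=(y-1)^2(y+2)\ge0$, it is at least $y^2+(y-2/3)^+$ in both cases. Thus
\begin{equation}
\label{eq:loss}
\sum_{i=0}^{m-1}\varphi(d-i)\ge m+My^2+\Big(d-\frac{2M}3\Big)^+ .
\end{equation}

Finally, \eqref{eq:aux} gives $n\le d+n^*$, and so
\begin{equation}
\label{eq:queue}
n-m=(n-M)^+\le\Big(d-\frac{2M}3\Big)^++\Big(n^*-\frac M3\Big)^+ .
\end{equation}
Combining Lemma~\ref{lem:drift} with \eqref{eq:gain}--\eqref{eq:queue}, we get
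\[
n+\frac{d\Lambda}{dt}\le\frac{MH}{sM-H}+\Big(n^*-\frac M3\Big)^+ .
\]
The potential is continuous, piecewise linear, and zero at both ends. Integration proves the lemma.
\end{proof}

\subsubsection{An upper bound on the offline throughput}
\begin{lemma}
\label{lem:load}
At all times, $\dfrac{MH}{sM-H}\le Kn^*$.
\end{lemma}
\begin{proof}
We may assume $H>0$, so that $n^*\ge1$. Let $\psi(z)=sKz/(K+z)$. This function is concave and increasing on $[0,\infty)$, with $\psi(0)=0$. By \eqref{eq:K}, $h(r,\theta)\le\psi(r)$ for every interval length $\theta$. A job holding a share $x$ of $r$ machines therefore has rate at most $x\psi(r)\le\psi(xr)$. The products $xr$ sum to at most $M$, so Jensen's inequality gives
\[
H\le n^*\psi\Big(\frac M{n^*}\Big)=\frac{sMKn^*}{Kn^*+M}.
\]
This rearranges to the claim.
\end{proof}

The next lemma uses independence. The bursts of different copies sometimes overlap, so a large speedup always wastes capacity. The proof is in Appendix~\ref{app:K}.

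\begin{lemma}
\label{lem:K}
$K\le\max\{1/\epsilon,\ \Delta/(s-\frac12)\}$.
\end{lemma}

\subsubsection{Performance bound}
By Lemma~\ref{lem:load}, the integrand in Lemma~\ref{lem:master} is at most $(K+1)n^*$. If $n^*\le M/3$, it is at most $Kn^*$. If $n^*>M/3$, then $H\le M$ bounds it by
\[
\frac3\epsilon\cdot\frac M3+\Big(n^*-\frac M3\Big)\le\max\Big\{\frac3\epsilon,1\Big\}\,n^* .
\]
The offline cost is $\int n^*dt$, so the algorithm is $c$-competitive. Lemma~\ref{lem:K} gives the explicit bound on $c$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
Theorem~\ref{thm:lower} gives the lower bound. Since $\Delta\ge6$ and $2\le s\le\Delta$, both $3/(s-1)$ and $1$ are at most $\Delta/s$. By Theorem~\ref{thm:upper}, it remains to show that $K\le\Delta/s$.

Put $b=s/\Delta\le1$. Let $Z$ be uniform on $[0,\Delta]$ with probability $b$, and zero otherwise. The right side of \eqref{eq:tail} is exactly $\E(Z-z)^+$. Let $X_i$ be the rate of machine $i$, and let $Z_1,\dots,Z_r$ be copies of $Z$, independent of each other and of the rates. Then
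\[
h(r,t)\le\E\max_{i\le r}X_i(0)\le\E\max_{i\le r}Z_i .
\]
For the first inequality, move the maximum inside the time integral and use stationarity. For the second, replace the variables one at a time, conditioning on the others and using $\max\{v,z\}=z+(v-z)^+$ with \eqref{eq:tail}.

For $v\in[0,1]$ we have $\Pr(Z\le(1-v)\Delta)=1-bv$. Since $(1-b)^r\le1/(1+br)$,
\begin{align*}
1-\frac1\Delta\E\max_{i\le r}Z_i&=\int_0^1(1-bv)^r\,dv\\
&=\frac{1-(1-b)^{r+1}}{b(r+1)}\ \ge\ \frac1{1+br}.
\end{align*}
Hence $h(r,t)\le sr/(1+br)$, that is, $s/h(r,t)-1/r\ge b$. So $K\le1/b=\Delta/s$.

For the last assertion, let $G(z)=\Pr(X(0)>z)$. A nonincreasing density makes $G$ convex on $[0,\Delta]$, with $G(\Delta)=0$. With $\lambda=1-z/\Delta$, we get
\begin{align*}
\E(X(0)-z)^+&=\lambda\int_0^\Delta G\big((1-\lambda)\Delta+\lambda v\big)\,dv\\
&\le\lambda^2\int_0^\Delta G(v)\,dv=\lambda^2 .
\end{align*}
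This implies \eqref{eq:tail} for every $s\ge2$. \qed

\section{SRPT+R with Small Speed Augmentation}
\label{sec:eps}

\subsection{The performance limit of SRPT+R}
It remains to show that the $1/\epsilon$ term in Theorem~\ref{thm:upper} is needed for SRPT+R.

\begin{theorem}
\label{thm:eps}
Let $S$ be ergodic and $0<\epsilon\le1/16$. On two machines of speed $1+\epsilon$, the competitive ratio of SRPT+R is at least $\frac17\lfloor1/(16\epsilon)\rfloor$. Consequently, for all $0<\epsilon\le1$, its ratio over all cluster sizes is $\Theta(\Delta+1/\epsilon)$, with absolute constants.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:eps}}
The second assertion follows from the first together with Theorems~\ref{thm:lower} and~\ref{thm:upper}. To prove the first, put $s=1+\epsilon$ and $L=\lfloor1/(16\epsilon)\rfloor$.

\subsubsection{The instance}
A \emph{block of scale $p$} is a time interval of length $2p$. At its start, two small jobs of size $p$ and one large job of size $2p$ arrive. Let $q$ be a positive multiple of $8(L+1)$ with $q\ge8C_{1/32}$, and put $\sigma_i=q^{i+1}$.

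Let $J_0$ be one block of scale $\sigma_0$. For $1\le i\le L$, let $J_i$ be one block of scale $\sigma_i$, followed by consecutive copies of $J_{i-1}$ of total length $2L\sigma_i$. The number of copies is $Lq$ for $i=1$ and $Lq/(L+1)$ for $i\ge2$, so it is an integer. The instance is $J_L$. Let $T$ be its length.

An offline schedule can finish each block within its interval, running the large job on one machine and the small jobs in turn on the other. A block of scale $p$ then costs $5p$. Hence $\OPT\le5T/2$.

\subsubsection{Performance bound}
\begin{lemma}
\label{lem:block}
Under SRPT+R, the large job of a block of scale $p$ has at least $p/2$ work left at the end of the block.
\end{lemma}
\begin{proof}
While both small jobs of the block are active, the large job waits and no job has two copies. This lasts for at least $p/s$ time units. Afterwards the large job has at most one copy until it is the only active job. From then on, no event occurs before the block ends or this job departs. Its service in the block is therefore at most $s(t_1+g(2,t_2))$ for some $t_1,t_2\ge0$ with $t_1+t_2\le2p-p/s$.

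Lemma~\ref{lem:erg} with $\eta=1/32$ gives $g(2,t_2)\le t_2+p/4$, because $t_2\le2p$ and $C_{1/32}\le p/8$. So the service is at most $(9s/4-1)p$. This is less than $3p/2$ since $s\le17/16$.
\end{proof}

Consider a block of scale $\sigma_0$ that ends at time $t$. For each $1\le i\le L$, it lies in a copy of $J_i$. Let $j_i$ be the large job of the opening block of that copy, and let $t_i$ be the time at which the opening block ends. Then $t-t_i\le2L\sigma_i$.

The jobs arriving in $[t_i,t)$ have total size $2(t-t_i)$, and each has size at most $2\sigma_{i-1}$. By Lemma~\ref{lem:g}, SRPT+R delivers at most $2s(t-t_i)$ service in this interval. By Lemma~\ref{lem:block}, these jobs and $j_i$ together have at least
\[
\sigma_i/2-4\epsilon L\sigma_i\ge\sigma_i/4
\]
work left at time $t$. So either $j_i$ is still active, or at least $\sigma_i/(8\sigma_{i-1})=q/8\ge L$ of these jobs are.

If the second alternative holds for some $i$, or the first holds for all $i$, then at least $L$ jobs that arrived before $t$ are still active at $t$. No job arrives in the interior of a block, so they are active throughout the block. The blocks of scale $\sigma_0$ have total length $(L/(L+1))^LT\ge T/e$. Hence SRPT+R pays at least $LT/e$, and its ratio is at least $2L/(5e)\ge L/7$. \qed

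\section{Conclusions and Future Directions}
\label{sec:concl}

Under opportunistic checkpointing, the factor $\Delta$ in the guarantees of \cite{xu} belongs to the problem itself. On large clusters of ergodic machines, no online scheduler of speed $s$ can guarantee a ratio below $\Delta/s$. Under the conditions of Theorem~\ref{thm:exact}, a scheduler that ignores redundancy achieves exactly this. These are worst-case statements, and they are consistent with the gains observed under Poisson arrivals in \cite{xu}. They show that a guarantee independent of $\Delta$ requires a change to the model, for instance to the checkpointing rule or to the arrival process.

Three questions remain open. We have not located $\rho(s)$ within $[\Delta/s,\ \Delta/(s-\frac12)]$ for rates that violate \eqref{eq:tail}, such as on/off rates. We have not determined $\rho(1+\epsilon)$ when $1/\epsilon$ is much larger than $\Delta$. Finally, our results concern the mean-value service of Assumption~\ref{as:mean}, and it would be useful to have counterparts for the realized service process.

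\appendices

\section{Proof of Proposition \ref{prop:small}}
\label{app:small}
\begin{proof}
Every interval of length $\Delta$ carries exactly $\Delta$ service. Hence $g(r',t)\le t+\Delta$ for all $r'$ and $t$.

Put $\tau=\Delta/(4r)\ge1$. For $t\le\tau$, we have $\Pr(S(0,t]>0)\le(t+1)/\Delta\le2\tau/\Delta=1/(2r)$. Count the service of a machine only when the other $r-1$ machines deliver none. By independence and a union bound,
\begin{equation}
\label{eq:half}
g(r,t)\ge rt\Big(1-\frac{r-1}{2r}\Big)\ge\frac{rt}2\qquad(t\le\tau).
\end{equation}

Use $I_0$ and $I_1$ with $N=k=\lceil16s\rceil$ and $a=4k\tau$. Then $p\ge kr\tau/2=k\Delta/8\ge2s\Delta$, and Lemma~\ref{lem:off} gives $\OPT(I_1)\le6k^2\tau$. On $I_0$, a timer that is given $r$ machines departs by time $2\tau/r$. This follows from \eqref{eq:half} if $r\ge2$ and is clear if $r=1$. So $\OPT(I_0)\le2k\tau/r$.

Consider a $c$-competitive algorithm. We may assume $c\le r$. Its expected cost on $I_0$ is then at most $2k\tau=a/2$. So with probability at least $1/2$, all timers depart by time $a$. In that case, on $I_1$, the first event after $a$ is the departure of a long job, say at time $a+t$. That job had a single checkpoint interval, so $p\le s(t+\Delta)$ and hence $t\ge p/(2s)$. All $k$ long jobs have flowtime at least $t$. The expected cost on $I_1$ is therefore at least
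\[
\frac12\cdot k\cdot\frac p{2s}\ge\frac{k^2r\tau}{8s}.
\]
Dividing by $6k^2\tau$ gives $c\ge r/(48s)$.
\end{proof}

\section{Proof of Lemma \ref{lem:K}}
\label{app:K}
\begin{proof}
If $\Delta=1$, then $h\equiv1$ and $K=1/\epsilon$. Let $\Delta>1$, and put $q=1-1/\Delta$ and
\[
\gamma_r=\Delta(1-q^r)=\sum_{i=0}^{r-1}q^i .
\]
Let $F$ be the distribution function of $S(0,t]/t$. This variable lies in $[0,\Delta]$ and has mean $1$, so $\frac1\Delta\int_0^\Delta F=q$. By independence and Jensen's inequality,
\[
h(r,t)=\int_0^\Delta\big(1-F(z)^r\big)\,dz\le\gamma_r .
\]

The sequence $\gamma_i$ is concave with $\gamma_0=0$, so $\gamma_i\ge\frac{i}{r-1}\gamma_{r-1}$ for $1\le i\le r-1$. Also $q\gamma_{r-1}=\gamma_r-1$. Therefore, for every $r\ge1$,
\[
r-\gamma_r=\frac1\Delta\sum_{i=1}^{r-1}\gamma_i\ge\frac{r\gamma_{r-1}}{2\Delta}=\frac{r(\gamma_r-1)}{2(\Delta-1)} .
\]
Divide by $r\gamma_r$ and put $v=1/\gamma_r\in[1/\Delta,1]$. We obtain
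\[
\frac s{h(r,t)}-\frac1r\ \ge\ \epsilon v+\Big(v-\frac1r\Big)\ \ge\ \epsilon v+\frac{1-v}{2(\Delta-1)} .
\]
The right side is affine in $v$. It equals $\epsilon$ at $v=1$ and $(s-\frac12)/\Delta$ at $v=1/\Delta$, so it is at least the smaller of these two values. The lemma now follows from \eqref{eq:K}.
\end{proof}

\end{document}
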